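# Convergence of a structured Dai-Liao conjugate gradient method for nondegenerate nonlinear least squares with singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract:** The structured Dai-Liao (SFDL) conjugate gradient method of Garba et al. is known to satisfy $\liminf\|g_k\|=0$ when the level set is bounded and the Jacobian is Lipschitz and has full column rank on it. With $m$ residuals and $n$ unknowns, the rank condition is generic only for $m\ge 2n$. In this paper, we analyze the same method without that condition. For bounded level sets and residuals that are $C^1$, and $C^2$ near singular points, we define an explicit threshold and prove that $\liminf\|g_k\|=0$ whenever the safeguard constant $\omega$ of the method lies below it. The threshold is infinite in the full-rank case and positive under a second-order nondegeneracy condition. For every $m\ge n$, this condition holds for almost every perturbation, in a finite-dimensional family, of any $C^3$ residual map. For these maps, with a bounded level set and $\omega$ below the threshold, the whole sequence converges R-linearly to a stationary point under every choice of strong Wolfe steps. For all quadratic residuals with a bounded level set, $\liminf\|g_k\|=O(\omega)$. Two-variable examples with exact line searches show that the threshold and the order $O(\omega)$ are sharp, and that a degenerate problem can defeat the method for every $\omega>0$.

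**Keywords:** nonlinear least squares; Dai-Liao condition; structured secant condition; singular Jacobian; global convergence

**Mathematics Subject Classification:** 65K05, 90C26, 90C30

## 1. Introduction

Given a residual map $r:\mathbb R^n\to\mathbb R^m$, the nonlinear least-squares (NLS) problem is

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\tfrac12\|r(x)\|^2. \tag{1.1}$$

If $J$ is the Jacobian of $r$, then

$$g(x):=\nabla f(x)=J(x)^\top r(x),\qquad \nabla^2f(x)=J(x)^\top J(x)+\sum_{i=1}^m r_i(x)\nabla^2r_i(x). \tag{1.2}$$

Conjugate gradient (CG) methods for (1.1) take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge1). \tag{1.3}$$

Structured CG methods use (1.2) in the choice of $\beta_k$. They draw on the structured secant equations of Dennis et al. [2] and Zhang et al. [3], and were developed by Kobayashi et al. [4], Dehghani and Mahdavi-Amiri [5], and Nosrati and Amini [6], among others.

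Garba et al. [1] recently combined a structured secant vector with the Dai-Liao condition [7] and the parameter of Dai and Kou [8]. Their SFDL method keeps a second-order correction when the estimated curvature is at least a constant $\omega$, and otherwise falls back on the Gauss-Newton matrix $J^\top J$. Their main result [1, Theorem 3.10] gives $\liminf\|g_k\|=0$ if the level set is bounded, $J$ is Lipschitz near it, $J$ has full column rank on it, and $\omega$ is less than the smallest eigenvalue of $J^\top J$ there.

The rank condition is restrictive. It fails on open sets of problems whenever $m<2n$, and for $m=n$ it fails at every stationary point with a nonzero residual. It is also not a mere technicality. Powell [9] showed that Newton's method with a line search can stall at a non-stationary point where $J$ is singular; see also Byrd et al. [10] and, for the Gauss-Newton method, Mascarenhas [11]. Some other structured CG methods converge without a rank condition, including two of the three in [5], and one can always force bounded directions by shifting the secant vector as Li and Fukushima [12] did. The SFDL fallback has no such protection, since its denominator can be arbitrarily small.

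We show that SFDL nevertheless converges in the presence of singular points. The reason is an interaction between the safeguard and the line search. The fallback is used only along directions of small curvature. Along such a direction, the Wolfe condition forces a step long enough for the Jacobian to change, and this change makes the next $|\beta_k|$ smaller than one. For bounded level sets and $C^2$ residuals, we obtain the following results.

1. There is an explicit threshold $\omega_*$ such that $\omega<\omega_*$ implies $\liminf\|g_k\|=0$. In the full-rank case $\omega_*=\infty$, and $\lim\|g_k\|=0$ holds even if $J$ is only continuous (Theorem 3.7). This contains [1, Theorem 3.10].
2. If $\omega<\omega_*$ and $f$ satisfies the Łojasiewicz inequality, the whole sequence converges (Theorem 3.8).
3. For every $m\ge n$, almost every $C^3$ residual map, in the sense of Theorem 3.11, has $\omega_*>0$. For such maps, SFDL converges R-linearly whenever $\omega<\omega_*$. Thus the range of generic convergence grows from $m\ge2n$ to $m\ge n$.
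4. For quadratic residuals and any $m,n$, we have $\liminf\|g_k\|=O(\omega)$ (Corollary 4.1). Neither this order nor the threshold $\omega_*$ can be improved in general (Theorem 4.3).

We know of no earlier convergence theorem of this kind for a CG method with an unregularized Gauss-Newton fallback. Several of the tools are classical. The descent estimate is that of Hager and Zhang [13] and Dai and Kou [8], the finite-length argument follows Absil et al. [14], and the counterexamples use Powell's mechanism [9]. Genericity is proved by parametric transversality [15]. In a different setting, Hu and Ye [16] used genericity to obtain linear rates for least squares over varieties.

Section 2 recalls the method, and Section 3 contains the convergence analysis. Section 4 gives applications and the sharpness examples. Section 5 concludes.

## 2. The structured secant relation and the SFDL method

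This section fixes the notation and recalls the method of [1]. Norms are Euclidean or spectral, a subscript $k$ on $f,g,r,J$ means evaluation at $x_k$, and

$$s_k=x_{k+1}-x_k,\qquad e_k=d_k/\|d_k\|,\qquad h_k=-g_k^\top d_k .$$

### 2.1. The structured secant vector

For $k\ge1$, the curvature scalar of [1, Eq (2.20)] is

$$\vartheta_k=r_k^\top\big[6(r_k-r_{k-1}-J_{k-1}s_{k-1})-2(J_k-J_{k-1})s_{k-1}\big]. \tag{2.1}$$

For a fixed $\omega>0$, set

$$\hat y_{k-1}=J_k^\top J_ks_{k-1}+\rho_k\frac{\vartheta_k}{\|s_{k-1}\|^2}s_{k-1},\qquad
\rho_k=\begin{cases}1,&\|J_ks_{k-1}\|^2+\vartheta_k\ge\omega\|s_{k-1}\|^2,\\0,&\text{otherwise.}\end{cases} \tag{2.2}$$

### 2.2. The conjugate parameter

The SFDL parameter is

$$\beta_k=\frac{g_k^\top\hat y_{k-1}}{d_{k-1}^\top\hat y_{k-1}}-\frac{\|\hat y_{k-1}\|^2\,g_k^\top s_{k-1}}{(s_{k-1}^\top\hat y_{k-1})(d_{k-1}^\top\hat y_{k-1})}. \tag{2.3}$$

The denominators are positive unless $\rho_k=0$ and $J_ks_{k-1}=0$. In that case, which cannot occur under full rank, $\hat y_{k-1}=0$ and we put $\beta_k=0$. This convention is our only addition to the method.

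### 2.3. The SFDL algorithm

**Algorithm 1 (SFDL).** Choose $x_0$, $\omega>0$ and $0<\delta<\sigma<1$. Set $d_0=-g_0$ and $k=0$. While $g_k\ne0$:

1. Take any $\alpha_k>0$ satisfying the strong Wolfe conditions
$$f(x_k+\alpha_kd_k)\le f_k-\delta\alpha_kh_k,\qquad |g(x_k+\alpha_kd_k)^\top d_k|\le\sigma h_k. \tag{2.4}$$
2. Set $x_{k+1}=x_k+\alpha_kd_k$.
3. Compute $\beta_{k+1}$ from (2.1)–(2.3), set $d_{k+1}=-g_{k+1}+\beta_{k+1}d_k$, and increase $k$ by one.

A finite run ends at a stationary point, so we consider infinite runs only.

## 3. Global convergence analysis

The following assumption is in force through Lemma 3.10.

**Assumption 3.1.**

(1) The map $r$ is continuous, and the level set $\mathcal S=\{x:f(x)\le f(x_0)\}$ is bounded.

(2) The map $r$ is $C^1$ near $\mathcal S$, and $C^2$ near each point of $\mathcal S$ at which $\operatorname{rank}J<n$.

The hypotheses of [1] imply this assumption. Put $\gamma=\max_{\mathcal S}\|J\|$. The set of singular pairs

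$$\mathcal K=\{(x,e):x\in\mathcal S,\ \|e\|=1,\ J(x)e=0\}$$

is compact. On it we define the continuous functions

$$w(x,e)=\big(e^\top\nabla^2r_i(x)e\big)_{i=1}^m,\qquad q(x,e)=r(x)^\top w(x,e).$$

By (1.2), $q(x,e)=e^\top\nabla^2f(x)e$ on $\mathcal K$.

**Definition 3.2.** A pair $(x,e)\in\mathcal K$ is *obstructing* if

$$q(x,e)\ge0\quad\text{and}\quad(1-\sigma)\|g(x)\|\,\|w(x,e)\|\le7\|J(x)\|\,q(x,e). \tag{3.1}$$

The compact set of such pairs is denoted by $\mathcal O$. Two distinct points $x,x'\in\mathcal S$ form a *flat chord* if

$$f(x)=f(x'),\qquad J(x)(x'-x)=J(x')(x'-x)=0.$$

With $\inf\emptyset=\infty$, let

$$\omega_o=\inf_{\mathcal O}q,\qquad \omega_c=\inf_{\text{flat chords}}\frac{3\|r(x')-r(x)\|^2}{\|x'-x\|^2},\qquad \omega_*=\min\{\omega_o,\omega_c\}.$$

These numbers depend only on $r$, $\mathcal S$ and $\sigma$. Note that a singular pair with $g(x)=0$ and $q(x,e)\ge0$ is always obstructing.

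The first lemma identifies the only way in which a direction can be long compared with the gradient.

**Lemma 3.3.** *For every $k$, $h_k\ge\frac34\|g_k\|^2$. Moreover, for $k\ge1$,*

$$\|d_k\|\le(1+\nu_k+\nu_k^2)\|g_k\|,\qquad
\nu_k=\begin{cases}\gamma^2/\omega,&\rho_k=1,\\ \gamma/\|J_ke_{k-1}\|,&\rho_k=0,\ J_ke_{k-1}\neq0.\end{cases} \tag{3.2}$$

*Hence, if $\|d_k\|/\|g_k\|\to\infty$ along a sequence of indices, then along it $J_ke_{k-1}\to0$, and eventually $\rho_k=0$ and $J_ke_{k-1}\ne0$.*

**Proof.** If $k=0$ or $\hat y_{k-1}=0$, then $d_k=-g_k$. Otherwise write $e=e_{k-1}$ and

$$\hat y_{k-1}=\|s_{k-1}\|\,\kappa\,(e+b),\qquad \kappa=\frac{s_{k-1}^\top\hat y_{k-1}}{\|s_{k-1}\|^2}>0,\qquad b=\frac{(I-ee^\top)J_k^\top J_ke}{\kappa}.$$

Since $b\perp e$, substitution in (2.3) gives

$$d_k=-g_k+\big(g_k^\top b-\|b\|^2g_k^\top e\big)e .$$

With $u=\|b\|\,|g_k^\top e|$, it follows that

$$h_k\ge\|g_k\|^2-u\|g_k\|+u^2\ge\tfrac34\|g_k\|^2,\qquad \|d_k\|\le(1+\|b\|+\|b\|^2)\|g_k\|.$$

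Finally, $\|b\|\le\gamma\|J_ke\|/\kappa$, where $\kappa\ge\omega$ if $\rho_k=1$ and $\kappa=\|J_ke\|^2$ if $\rho_k=0$. Thus $\|b\|\le\nu_k$. □

In particular, steps satisfying (2.4) exist, the iterates stay in $\mathcal S$, and $f_k$ decreases to a limit. The curvature condition in (2.4) gives

$$(g_{k+1}-g_k)^\top d_k\ge(1-\sigma)h_k>0. \tag{3.3}$$

The next lemma shows that a fallback direction has a controlled image under the Jacobian, however long the direction is.

**Lemma 3.4.** *Let $k\ge1$, $\rho_k=0$ and $z_k:=J_kd_{k-1}\ne0$. Then*

$$\|J_kd_k\|\le4\|J_k\|\sqrt{h_k}, \tag{3.4}$$

$$|\beta_k|\le\frac{\|J_k\|\,\|g_k\|}{\|z_k\|}+\frac{\|J_k\|^2h_{k-1}}{\|z_k\|^2}. \tag{3.5}$$

**Proof.** Let $v=J_k^\top z_k/\|z_k\|^2$, so that $\|v\|\le\|J_k\|/\|z_k\|$. Formula (2.3) becomes

$$\beta_k=g_k^\top v-\|v\|^2g_k^\top d_{k-1}.$$

Since $|g_k^\top d_{k-1}|\le\sigma h_{k-1}$, this proves (3.5).

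Now put $a=\|g_k\|$ and $u=\|v\|\,|g_k^\top d_{k-1}|$. Then $|\beta_k|\le\|v\|(a+u)$ and

$$h_k=a^2-\beta_kg_k^\top d_{k-1}\ge a^2-au+u^2\ge\tfrac34\max\{a,u\}^2 .$$

From $J_kd_k=-J_kg_k+\beta_kz_k$ we obtain

$$\|J_kd_k\|\le\|J_k\|(2a+u)\le2\sqrt3\,\|J_k\|\sqrt{h_k}. \qquad\square$$

**Lemma 3.5.** *Suppose that, along a sequence of indices, $x_k\to\bar x$, $s_k\to0$, $e_k\to\bar e$, $J(\bar x)\bar e=0$ and $\rho_{k+1}=0$. Then, along this sequence,*

$$w_k:=\frac{(J_{k+1}-J_k)s_k}{\|s_k\|^2}\to w(\bar x,\bar e),\qquad q_k:=\frac{(g_{k+1}-g_k)^\top s_k}{\|s_k\|^2}\to q(\bar x,\bar e).$$

*Furthermore, $q_k>0$ and $0\le q(\bar x,\bar e)\le\omega$.*

**Proof.** Since $(\bar x,\bar e)\in\mathcal K$, the map $r$ is $C^2$ near $\bar x$. Taylor's formula gives both limits, as well as

$$\frac{r_{k+1}-r_k-J_ks_k}{\|s_k\|^2}\to\tfrac12w(\bar x,\bar e).$$

Hence $\vartheta_{k+1}/\|s_k\|^2\to(3-2)\,q(\bar x,\bar e)$ by (2.1). The condition $\rho_{k+1}=0$ implies $\vartheta_{k+1}<\omega\|s_k\|^2$, so $q(\bar x,\bar e)\le\omega$. By (3.3), $q_k>0$, so $q(\bar x,\bar e)\ge0$. □

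**Lemma 3.6.** *If $\|d_k\|\le C\|g_k\|$, then*

$$f_k-f_{k+1}\ge\frac{3\delta}{4C}\|s_k\|\,\|g_k\|,\qquad \|g_{k+1}-g_k\|\ge\frac{3(1-\sigma)}{4C}\|g_k\|. \tag{3.6}$$

*Consequently, $g_k\to0$ along every infinite index set on which $\|d_k\|/\|g_k\|$ is bounded.*

**Proof.** The inequalities follow from (2.4), (3.3) and $h_k\ge\frac34\|g_k\|^2$. Suppose that $\|g_k\|\ge\varepsilon>0$ on an infinite subset of such an index set. There the first inequality gives $s_k\to0$. Since $g$ is uniformly continuous on $\mathcal S$, this contradicts the second inequality. □

We can now prove the main theorem.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $0<\omega<\omega_c$. Every infinite run of Algorithm 1 has at least one of the following properties.*

*(a) There is an infinite index set along which $\|d_k\|/\|g_k\|$ is bounded and $g_k\to0$.*

*(b) Some accumulation point $\bar x$ of $\{x_k\}$ belongs to a pair $(\bar x,\bar e)\in\mathcal O$ with $q(\bar x,\bar e)\le\omega$.*

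*In particular:*

*(i) If $\omega<\omega_*$, then (a) holds and $\liminf\|g_k\|=0$. The latter conclusion holds more generally if $q>\omega$ at every obstructing pair with $g\ne0$.*

*(ii) If $\|w\|\ge\mu>0$ on $\mathcal K$, then*

$$\liminf_{k\to\infty}\|g_k\|\le\frac{7\gamma\,\omega}{(1-\sigma)\mu}. \tag{3.7}$$

*(iii) If $J$ has full column rank on $\mathcal S$, then $\omega_*=\infty$, and $\lim\|g_k\|=0$ for every $\omega>0$.*

**Proof.** Suppose that both (a) and (b) fail. By Lemma 3.6,

$$\|d_k\|/\|g_k\|\to\infty \tag{3.8}$$

along the full sequence.

*Step 1: the Jacobian almost annihilates each step at both ends.* By Lemma 3.3, $\rho_k=0$ and $z_k\ne0$ for all large $k$, and $J_{k+1}e_k\to0$. By (3.4) and $h_k\le\|g_k\|\,\|d_k\|$,

$$\|J_ke_k\|\le4\gamma\sqrt{\|g_k\|/\|d_k\|}\to0 .$$

*Step 2: $s_k\to0$.* Otherwise, along a subsequence, $x_k\to x$ and $x_{k+1}\to x'\ne x$. By Step 1 and the convergence of $f_k$, these points form a flat chord. Since $\|r(x)\|=\|r(x')\|$, formula (2.1) gives

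$$\vartheta_{k+1}\to6\,r(x')^\top\big(r(x')-r(x)\big)=3\|r(x')-r(x)\|^2 .$$

But $\vartheta_{k+1}<\omega\|s_k\|^2$ for large $k$. Thus $\omega_c\le\omega$, contrary to the hypothesis.

*Step 3: the gradients stay away from zero.* Let $(\bar x,\bar e)$ be any accumulation point of $(x_k,e_k)$. By Steps 1 and 2 and Lemma 3.5, it lies in $\mathcal K$ and $0\le q(\bar x,\bar e)\le\omega$. Since (b) fails, it is not obstructing, so

$$(1-\sigma)\|g(\bar x)\|\,\|w(\bar x,\bar e)\|>7\|J(\bar x)\|\,q(\bar x,\bar e)\ge0. \tag{3.9}$$

In particular $g(\bar x)\ne0$. By compactness, $\liminf\|g_k\|>0$.

*Step 4: the recurrence for $d_k$ contracts.* Choose a subsequence along which $|\beta_{k+1}|$ tends to its upper limit, finite or not, and $(x_k,e_k)\to(\bar x,\bar e)$. Put $\gamma_k=\max\{\|J_k\|,\|J_{k+1}\|\}$, which tends to $\|J(\bar x)\|>0$. By (3.9) and Lemma 3.5, for large $k$ in the subsequence,

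$$(1-\sigma)\|g_k\|\,\|w_k\|\ge7\gamma_kq_k.$$

Inequality (3.3) reads $\alpha_k\|d_k\|^2q_k\ge(1-\sigma)h_k$. Combining these facts with $\sqrt{h_k}\ge\frac{\sqrt3}{2}\|g_k\|$, we get

$$\|(J_{k+1}-J_k)d_k\|=\alpha_k\|d_k\|^2\|w_k\|\ge\frac{(1-\sigma)h_k\|w_k\|}{q_k}\ge\frac{7\gamma_kh_k}{\|g_k\|}\ge6\gamma_k\sqrt{h_k}.$$

Together with (3.4), this yields

$$\|z_{k+1}\|\ge\|(J_{k+1}-J_k)d_k\|-\|J_kd_k\|\ge2\gamma_k\sqrt{h_k}.$$

Now (3.5), applied at index $k+1$, gives

$$|\beta_{k+1}|\le\frac{\|g_{k+1}\|}{2\sqrt{h_k}}+\frac14\le\frac{\|g_{k+1}\|}{\sqrt3\,\|g_k\|}+\frac14\longrightarrow\frac1{\sqrt3}+\frac14<\frac56 .$$

Therefore $\|d_k\|\le\|g_k\|+\frac56\|d_{k-1}\|$ for all large $k$ in the full sequence, and $\{d_k\}$ is bounded. By Step 3, this contradicts (3.8). So (a) or (b) holds.

Statement (i) follows at once. For (ii), in case (b) the inequality (3.1) bounds $\|g(\bar x)\|$ by the right side of (3.7). For (iii), there are no singular pairs or flat chords, and $\|J_ke_{k-1}\|$ is bounded away from zero. By (3.2), $\|d_k\|/\|g_k\|$ is bounded over all $k$, and Lemma 3.6 applies. □

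We next turn to the whole sequence. Recall that $f$ satisfies the *Łojasiewicz inequality* at a stationary point $x^*$ if, for some $\theta\in[\frac12,1)$ and $c>0$,

$$|f(x)-f(x^*)|^\theta\le c\|g(x)\|\quad\text{for all }x\text{ near }x^*. \tag{3.10}$$

This holds when $f$ is real analytic [17]. It holds with $\theta=\frac12$ when $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is nonsingular.

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, $0<\omega<\omega_*$, and (3.10) holds at every stationary point in $\mathcal S$. Then $\sum_k\|s_k\|<\infty$, and $x_k$ converges to a stationary point $x^*$. If $f$ is $C^2$ near $x^*$ and $\nabla^2f(x^*)$ is nonsingular, the convergence is R-linear.*

**Proof.** By Theorem 3.7(i), there are an infinite index set $I$ and a stationary point $x^*$ such that, along $I$, $x_k\to x^*$ and $\|d_k\|/\|g_k\|$ is bounded. Thus $\Delta_k:=f_k-f(x^*)$ is positive and decreases to zero.

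We claim that there are an open ball $B$ centered at $x^*$ and a constant $C$ such that

$$x_k,\,x_{k+1}\in B\quad\Longrightarrow\quad\|d_{k+1}\|\le C\|g_{k+1}\|. \tag{3.11}$$

If not, there is a sequence of indices along which $x_k\to x^*$, $x_{k+1}\to x^*$, $\|d_{k+1}\|/\|g_{k+1}\|\to\infty$ and $e_k\to\bar e$. By Lemma 3.3, eventually $\rho_{k+1}=0$, and $J(x^*)\bar e=0$. Lemma 3.5 then gives $0\le q(x^*,\bar e)\le\omega$. Since $g(x^*)=0$, this pair is obstructing, which contradicts $\omega<\omega_o$.

Shrink $B$ so that (3.10) holds on it, and enlarge $C$ so that it bounds $\|d_k\|/\|g_k\|$ on $I$. Suppose that $x_k\in B$ and $\|d_k\|\le C\|g_k\|$. By (3.6), (3.10) and the concavity of $t^{1-\theta}$,

$$\|s_k\|\le\frac{4Cc}{3\delta}\cdot\frac{\Delta_k-\Delta_{k+1}}{\Delta_k^\theta}\le C_1\big(\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}\big),\qquad C_1=\frac{4Cc}{3\delta(1-\theta)}. \tag{3.12}$$

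Choose $k_0\in I$ such that $\|x_{k_0}-x^*\|+C_1\Delta_{k_0}^{1-\theta}$ is less than the radius of $B$. We argue by induction. If (3.12) holds at the indices $k_0,\dots,k$, summing it shows that $x_{k+1}\in B$. Then (3.11) gives (3.12) at index $k+1$. Hence (3.12) holds for all $k\ge k_0$. It follows that $\sum\|s_k\|<\infty$, $x_k\to x^*$, and

$$\|x_k-x^*\|\le C_1\Delta_k^{1-\theta}\qquad(k\ge k_0).$$

In the nonsingular case we may take $\theta=\frac12$, and $g$ is Lipschitz near $x^*$. For large $k$, the two inequalities in (3.6) and then (3.10) give $\Delta_k-\Delta_{k+1}\ge c_1\|g_k\|^2\ge c_2\Delta_k$ with constants $c_1,c_2>0$. So $\Delta_k$ and $\|x_k-x^*\|$ are bounded by geometric sequences. □

It remains to determine when $\omega_*$ is positive.

**Definition 3.9.** The map $r$ is *nondegenerate* on a set $X$ if the following systems have no solutions with $x,x'\in X$, $x\ne x'$ and $\|e\|=1$:

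- (N1) $J(x)e=0$ and $w(x,e)=0$;
- (N2) $r(x)=r(x')$ and $J(x)(x'-x)=J(x')(x'-x)=0$;
- (N3) $g(x)=0$, $J(x)e=0$ and $q(x,e)=0$.

We say that condition (N$j$) holds when the corresponding system has no solution. Full column rank implies all three conditions.

**Lemma 3.10.** *On $\mathcal S$, conditions (N1) and (N2) imply $\omega_c>0$, and conditions (N1) and (N3) imply $\omega_o>0$.*

**Proof.** If $\omega_c=0$, take flat chords $(x_j,x_j')\to(x,x')$ whose quotients in Definition 3.2 tend to zero and whose unit directions tend to some $e$. If $x\ne x'$, the limit violates (N2). If $x=x'$, then $(x,e)\in\mathcal K$ and

$$0=\frac{(J(x_j')-J(x_j))(x_j'-x_j)}{\|x_j'-x_j\|^2}\to w(x,e),$$

which violates (N1).

If $\omega_o=0$, compactness gives an obstructing pair with $q=0$. By (3.1), either $w=0$ or $g=0$ there, which violates (N1) or (N3). □

Let $\mathcal P$ be the finite-dimensional space of polynomial maps $\mathbb R^n\to\mathbb R^m$ of degree at most three, and fix a smooth positive function $\chi$ on $\mathbb R^n$. For $P\in\mathcal P$, put $r_P=r+\chi P$. The choice $\chi(x)=e^{-\|x\|^2}$ has the advantage that $\|r_P\|$ is coercive whenever $\|r\|$ is.

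**Theorem 3.11.** *Let $m\ge n$ and $r\in C^3(\mathbb R^n;\mathbb R^m)$. For Lebesgue-almost every $P\in\mathcal P$, the map $r_P$ is nondegenerate on $\mathbb R^n$, and $\frac12\|r_P\|^2$ has a nonsingular Hessian at each stationary point.*

*For such $P$, every $x_0$ with a bounded level set and every $0<\delta<\sigma<1$, we have $\omega_*>0$. If $0<\omega<\omega_*$, every infinite run of Algorithm 1 for $r_P$ converges R-linearly to a stationary point.*

**Proof.** We use parametric transversality [15, Chapter 3] in the following form. Let $X$ be a manifold, and let $F$ be a $C^1$ map from an open subset of $X\times\mathcal P$ to $\mathbb R^N$ such that $\partial_PF$ is onto at every zero. The zeros then form a $C^1$ manifold of dimension $\dim X+\dim\mathcal P-N$.

- If $N>\dim X$, the projection of this manifold to $\mathcal P$ is a null set. So $F(\cdot,P)$ has no zero for almost every $P$.
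- If $N=\dim X$, Sard's theorem applied to the projection shows that, for almost every $P$, the derivative of $F(\cdot,P)$ is invertible at each zero.

Below, $J,g,w,q$ refer to $r_P$. Since $\chi>0$, varying $P$ changes the value and the first two derivatives of $r_P$ at a given point arbitrarily and independently. By cubic Hermite interpolation along a line, the same is true of the values of $r_P$ and its derivatives in the direction $x'-x$ at two distinct points $x,x'$.

*Condition (N1).* The pairs $(x,e)$ form a manifold of dimension $2n-1$. Take $F=(Je,w)\in\mathbb R^{2m}$. Then $\partial_PF$ is onto and $2m>2n-1$.

*Condition (N2).* The pairs $x\ne x'$ form a manifold of dimension $2n$. Take

$$F=\big(r_P(x')-r_P(x),\ J(x)(x'-x),\ J(x')(x'-x)\big)\in\mathbb R^{3m}.$$

Then $\partial_PF$ is onto and $3m>2n$.

*Condition (N3).* First take $F=(r_P,Je)\in\mathbb R^{2m}$. As for (N1), this shows that for almost every $P$ the Jacobian has full column rank at all zeros of $r_P$.

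Next, for $j=1,\dots,n$, work on the open set where $r_P(x)\ne0$ and the $j$th coordinate of $e$ is nonzero. Take

$$F=\big((g^{(i)})_{i\ne j},\ Je,\ q\big)\in\mathbb R^{m+n},$$

where $g^{(i)}$ is the $i$th coordinate of $g$. Keep $r_P(x)$ fixed. Varying the columns $i\ne j$ of $J$ changes the $g^{(i)}$ arbitrarily. Varying column $j$ then changes $Je$ arbitrarily, and varying the second derivatives changes $q$ arbitrarily. Thus $\partial_PF$ is onto, and $m+n>2n-1$. These finitely many maps cover all solutions of system (N3).

*Hessians.* On the open set where $r_P(x)\ne0$, take $F=g\in\mathbb R^n$. Varying $J$ shows that $\partial_PF$ is onto. Hence, for almost every $P$, all stationary points with a nonzero residual have nonsingular Hessians. At a zero of $r_P$, the Hessian is $J^\top J$, which is positive definite by the first part of the argument for (N3).

The remaining assertions follow from Lemma 3.10 and Theorem 3.8. □

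**Remark 3.12.** For $n\le m<2n$, Theorem 3.11 covers open families to which [1, Theorem 3.10] never applies. Consider the Whitney-type map

$$r(x)=(x_1,\dots,x_{n-1},\ x_n^2,\ x_1x_n,\dots,x_{m-n}x_n),$$

where subscripts denote coordinates. Its Jacobian loses rank exactly where the Schur complement of its leading identity block, namely $(2x_n,x_1,\dots,x_{m-n})$, vanishes. These functions have independent differentials. Hence every $C^2$-small perturbation has a singular point near the origin, and this point lies in the level set of any fixed nonzero starting point.

For $m<n$, condition (N3) fails at every zero of $r$, and zeros with a surjective Jacobian persist under perturbation. So nondegeneracy is generic exactly when $m\ge n$.

**Remark 3.13.** If the method may be changed, no nondegeneracy is needed. In the spirit of [12], replace $\rho_k\vartheta_k$ in (2.2) by $\max\{\vartheta_k,\ \omega\|s_{k-1}\|^2-\|J_ks_{k-1}\|^2\}$. Then $\kappa\ge\omega$ always holds in the proof of Lemma 3.3. Lemma 3.6 gives $\lim\|g_k\|=0$ for every $C^1$ residual map with a bounded level set and every $\omega>0$. All other results in this paper concern the method without this change.

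## 4. Applications and sharpness

### 4.1. Benchmark problems with quadratic residuals

The Rosenbrock, Wood, Broyden tridiagonal and Powell singular functions [18] have quadratic residuals, as does phase retrieval from squared magnitudes. For this class, a bounded level set is all that (3.7) requires.

**Corollary 4.1.** *Let $m,n$ be arbitrary, let every $r_i$ be a polynomial of degree at most two, and let $\mathcal S$ be bounded. Then (N1) and (N2) hold on $\mathcal S$, $\omega_c=\infty$, and (3.7) holds for every $\omega>0$ with $\mu=\inf_{\mathcal K}\|w\|>0$. If (N3) also holds on $\mathcal S$, then $\omega_*>0$, and $x_k$ converges to a stationary point whenever $\omega<\omega_*$.*

**Proof.** For $(x,e)\in\mathcal K$, we have $r(x+te)=r(x)+\frac12t^2w(x,e)$. If $w(x,e)=0$, then $\mathcal S$ contains a line, which is impossible. So (N1) holds, and $\mu>0$ by compactness.

Suppose that $J(x)s=J(x+s)s=0$ with $x\in\mathcal S$ and $s\ne0$. Then $\|s\|^2w(x,s/\|s\|)=(J(x+s)-J(x))s=0$, contradicting (N1). Hence (N2) holds and there are no flat chords. Now apply Theorem 3.7(ii), Lemma 3.10 and Theorem 3.8, noting that $f$ is analytic. □

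In particular, on these problems the test $\|g_k\|\le\varepsilon$ is met after finitely many iterations whenever $7\gamma\omega<(1-\sigma)\mu\varepsilon$.

**Example 4.2.** The extended Powell singular function [18] has, on each block of four coordinates, the residuals

$$x_1+10x_2,\qquad\sqrt5\,(x_3-x_4),\qquad(x_2-2x_3)^2,\qquad\sqrt{10}\,(x_1-x_4)^2 .$$

It appears in the test set of [1]. However, its Jacobian is singular at the solution $0$, so [1, Theorem 3.10] does not apply for any starting point.

Each nonlinear residual has the form $r_i=L^2$ with $L$ linear. If $J(x)e=0$, then $L(x)L(e)=0$, and so $r_iw_i=2L(x)^2L(e)^2=0$. Thus $q=0$ on $\mathcal K$. Since $f$ is coercive, Corollary 4.1 gives $w\ne0$ on $\mathcal K$ and $\omega_c=\infty$. By (3.1), every obstructing pair has $g=0$, and Theorem 3.7(i) gives $\liminf\|g_k\|=0$.

The function $f$ is convex with the unique minimizer $0$, and $f_k$ is decreasing. Therefore $x_k\to0$ for every starting point, every $\omega>0$ and all strong Wolfe steps.

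### 4.2. Sharpness of the hypotheses

For $\ell\in\{1,2\}$ and $0<c\le\frac14$, write $x=(\xi,\eta)$ and let

$$\varphi(\eta)=c+\eta^{2\ell},\qquad r(\xi,\eta)=\big(\xi-\varphi(\eta),\ \varphi(\eta)\big). \tag{4.1}$$

Then $f$ is coercive and $g=(\xi-\varphi,\ \varphi'\,(2\varphi-\xi))$. The only stationary point is the minimizer $x^*=(c,0)$. By an *exact step* we mean the first positive zero of the derivative of $f$ along the search ray.

**Theorem 4.3.** *Let $0<\delta\le\frac1{20}$ and $\delta<\sigma<1$. For (4.1), exact steps satisfy (2.4), and Algorithm 1 with these steps behaves as follows.*

*(i) Let $\ell=1$. Then $r$ is nondegenerate, and $\omega_*\to2c$ as $x_0\to x^*$. For every $\omega>2c$, there are starting points arbitrarily close to $x^*$ for which $\inf_k\|g_k\|>0$.*

*(ii) Let $\ell=2$. For every $\omega>0$, there are starting points arbitrarily close to $x^*$ for which $\inf_k\|g_k\|>0$.*

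*(iii) Let $\ell=1$, $0<\omega\le\frac1{10}$ and $c=\omega/11$. There is a starting point for which $\gamma\le2$, $\|w\|=2\sqrt2$ on $\mathcal K$, and $\|g_k\|\ge\omega/275$ for all $k\ge1$.*

Thus $\omega_*$ in Theorem 3.7(i) cannot be multiplied by any constant greater than one, nondegeneracy cannot simply be omitted, and the order of (3.7) in $\omega$ is optimal.

**Proof.** *Step 1: exact steps are admissible.* Let $\psi(\alpha)=f(x_k+\alpha d_k)$. The polynomial $-\psi'$ has degree at most seven and is nonnegative on $[0,\alpha_k]$. The five-point Gauss-Lobatto rule is exact in this degree, has positive weights, and has endpoint weight $\frac1{20}$ on the unit interval. Hence $\psi(0)-\psi(\alpha_k)\ge\alpha_kh_k/20$. Since also $\psi'(\alpha_k)=0$, (2.4) holds.

*Step 2: an auxiliary Newton sequence.* For $\eta>0$, the Jacobian is invertible and the Newton direction is

$$N(x)=-J^{-1}r=-(\xi,\ \varphi/\varphi').$$

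Write $\varphi_k=\varphi(\eta_k)$, $\varphi_k'=\varphi'(\eta_k)$ and $\lambda_k=\xi_k/\varphi_k$. Then

$$g_k=\varphi_k\big(\lambda_k-1,\ \varphi_k'(2-\lambda_k)\big),\qquad N(x_k)=-\varphi_k\big(\lambda_k,\ 1/\varphi_k'\big).$$

Choose $\eta_0>0$ with $\eta_0^{2\ell}\le c/4$. By the intermediate value theorem, there is $\lambda_0\in(1,2)$ with

$$\lambda_0-1=(\varphi_0')^2\lambda_0(2-\lambda_0).$$

Put $\xi_0=\lambda_0\varphi_0$. Then $-g_0$ is a positive multiple of $N(x_0)$, and $\lambda_0\le1+(\varphi_0')^2$. In particular, $x_0\to x^*$ as $\eta_0\to0$.

Define $x_{k+1}=x_k+a_kN(x_k)$, where $a_k$ is the exact step. We prove by induction that

$$0<\eta_{k+1}<\eta_k,\qquad0<\lambda_{k+1}\le\lambda_k,\qquad\lambda_{k+1}<1. \tag{4.2}$$

The ray from $x_k$ meets the axis $\eta=0$ at the step $\bar a=2\ell\eta_k^{2\ell}/\varphi_k<1$. Its first coordinate there is

$$\bar\xi=\lambda_k\big(c-(2\ell-1)\eta_k^{2\ell}\big).$$

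We have $\bar\xi<c$. For $k\ge1$, this follows from $\lambda_k<1$. For $k=0$, it follows from $\lambda_0\le1+(\varphi_0')^2$ and $c(\varphi_0')^2\le(2\ell-1)\eta_0^{2\ell}$, where the last inequality holds because $c\le\frac14$ and $\eta_0^{2\ell}\le c/4$.

The derivative of $f$ along the ray at $\bar a$ is $(c-\bar\xi)\xi_k>0$. Hence $0<a_k<\bar a$, so $0<\eta_{k+1}<\eta_k$ and $\xi_{k+1}=(1-a_k)\xi_k>0$. Convexity of $\varphi$ gives $\varphi_{k+1}\ge(1-a_k)\varphi_k$, and therefore $\lambda_{k+1}\le\lambda_k<2$. Finally, $g_{k+1}^\top N(x_k)=0$ reads

$$(1-\lambda_{k+1})\lambda_k=\frac{\varphi_{k+1}'}{\varphi_k'}\,(2-\lambda_{k+1}). \tag{4.3}$$

The right side is positive, which completes (4.2). Consequently,

$$\|g_k\|\ge\varphi_k(1-\lambda_k)\ge c(1-\lambda_1)>0\qquad(k\ge1). \tag{4.4}$$

*Step 3: SFDL follows this sequence as long as $\rho_k=0$.* Suppose that $d_k$ is a positive multiple of $N(x_k)$ and $\rho_{k+1}=0$. Since $g_{k+1}^\top d_k=0$, formula (2.3) gives $d_{k+1}^\top\hat y_k=0$. Thus both $J_{k+1}d_{k+1}$ and $r_{k+1}$ are orthogonal to the nonzero vector $J_{k+1}d_k\in\mathbb R^2$. So $d_{k+1}$ is a multiple of $N(x_{k+1})$, and the multiple is positive because both are descent directions.

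It therefore suffices to check that, along the Newton sequence,

$$T_k:=\|J_{k+1}e_k\|^2+\vartheta_{k+1}/\|s_k\|^2<\omega\quad\text{for all }k.$$

Write $e_k=(e',e'')$. Both entries are negative, and $|e'|\le\lambda_k\varphi_k'\le2\varphi_0'$. Since $J_{k+1}e_k=(e'-\varphi_{k+1}'e'',\ \varphi_{k+1}'e'')$, we get

$$\|J_{k+1}e_k\|^2\le5(\varphi_0')^2 .$$

Taylor's formula in (2.1) gives

$$\vartheta_{k+1}=(2\varphi_{k+1}-\xi_{k+1})(\eta_{k+1}-\eta_k)^2\int_0^1(4-6t)\,\varphi''\big(\eta_k+t(\eta_{k+1}-\eta_k)\big)\,dt ,$$

and $0<2\varphi_{k+1}-\xi_{k+1}\le2\varphi_0$ by (4.2). The integral equals $2$ if $\ell=1$, and has absolute value at most $48\eta_0^2$ if $\ell=2$. Hence

$$T_k\le\begin{cases}20\eta_0^2+2(2\varphi_{k+1}-\xi_{k+1}),&\ell=1,\\ 80\eta_0^6+96\varphi_0\eta_0^2,&\ell=2.\end{cases} \tag{4.5}$$

*Step 4: proof of (i) and (ii).* As $x_0\to x^*$, the level set shrinks to $\{x^*\}$. So, as $\eta_0\to0$, the bound (4.5) tends uniformly in $k$ to $2c$ if $\ell=1$, and to $0$ if $\ell=2$. Together with (4.4), this proves both failure statements.

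For $\ell=1$, the singular pairs have $\eta=0$, $e=(0,\pm1)$, $w=(-2,2)$ and $q=2(2c-\xi)$. At $x^*$ we have $q=2c$, so (N3) holds. Corollary 4.1 gives (N1), (N2) and $\omega_c=\infty$. The pairs at $x^*$ are obstructing, so $\min_{\mathcal K}q\le\omega_*\le2c$. Thus $\omega_*\to2c$ as $x_0\to x^*$.

*Step 5: proof of (iii).* Take $\eta_0^2=c/4$, so that $\varphi_0=5c/4$ and $\lambda_0\le1+c\le1.01$. By (4.5), $T_k\le10c<\omega$.

If $\eta_1\ge\eta_0/2$, then (4.3) gives $1-\lambda_1\ge\frac14$. Otherwise, the identity $\varphi_1=(1-a_0)\varphi_0+(\eta_0-\eta_1)^2$ gives

$$\frac{\lambda_1}{\lambda_0}=1-\frac{(\eta_0-\eta_1)^2}{\varphi_1}\le1-\frac{c/16}{5c/4}=0.95,$$

so $\lambda_1\le0.96$. In both cases, (4.4) yields $\|g_k\|\ge c/25=\omega/275$.

Finally, on $\mathcal S$ we have $\varphi\le\|r_0\|\le2\varphi_0$. Hence $(\varphi')^2\le6c$ and $\|J\|^2\le1+12c\le4$ there. □

## 5. Conclusions

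We have replaced the full-rank hypothesis in the convergence theory of SFDL by an explicit and sharp threshold on its safeguard constant. For $m\ge n$, almost every $C^3$ residual map with a bounded level set has a positive threshold. Below that threshold, the iterates converge R-linearly under all strong Wolfe line searches. For quadratic residuals with a bounded level set, the method reaches gradients of order $\omega$ with no further hypothesis, and this order cannot be improved.

The threshold depends on the problem and is not computed by the algorithm, and the linear rate is asymptotic. Theorems 3.7 and 3.8 allow any $m$ and $n$, but our genericity theorem does not cover $m<n$. Whether SFDL with small $\omega$ converges from almost every starting point on generic underdetermined problems remains open.

## References

1. B. D. Garba, M. Hassan, N. Zainuddin, H. Alhazmi, A. Aminu, N. Waeleh, R. B. Yunus, A structured family of Dai-Liao conjugate gradient methods with an adaptive parameter for nonlinear least squares, *AIMS Math.*, **11** (2026), 38083–38108.
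2. J. E. Dennis Jr., D. M. Gay, R. E. Welsch, An adaptive nonlinear least-squares algorithm, *ACM Trans. Math. Softw.*, **7** (1981), 348–368.
3. J. Z. Zhang, Y. Xue, K. Zhang, A structured secant method based on a new quasi-Newton equation for nonlinear least squares problems, *BIT Numer. Math.*, **43** (2003), 217–229.
4. M. Kobayashi, Y. Narushima, H. Yabe, Nonlinear conjugate gradient methods with structured secant condition for nonlinear least squares problems, *J. Comput. Appl. Math.*, **234** (2010), 375–397.
5. R. Dehghani, N. Mahdavi-Amiri, Scaled nonlinear conjugate gradient methods for nonlinear least squares problems, *Numer. Algorithms*, **82** (2019), 1–20.
6. M. Nosrati, K. Amini, A new structured spectral conjugate gradient method for nonlinear least squares problems, *Numer. Algorithms*, **97** (2024), 897–914.
7. Y. H. Dai, L. Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.*, **43** (2001), 87–101.
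8. Y. H. Dai, C. X. Kou, A nonlinear conjugate gradient algorithm with an optimal property and an improved Wolfe line search, *SIAM J. Optim.*, **23** (2013), 296–320.
9. M. J. D. Powell, A hybrid method for nonlinear equations, In: *Numerical methods for nonlinear algebraic equations*, Gordon and Breach, 1970, 87–114.
10. R. H. Byrd, M. Marazzi, J. Nocedal, On the convergence of Newton iterations to non-stationary points, *Math. Program.*, **99** (2004), 127–148.
11. W. F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods, *Math. Program.*, **147** (2014), 253–276.
12. D. H. Li, M. Fukushima, A modified BFGS method and its global convergence in nonconvex minimization, *J. Comput. Appl. Math.*, **129** (2001), 15–35.
13. W. W. Hager, H. Zhang, A new conjugate gradient method with guaranteed descent and an efficient line search, *SIAM J. Optim.*, **16** (2005), 170–192.
14. P.-A. Absil, R. Mahony, B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM J. Optim.*, **16** (2005), 531–547.
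15. M. W. Hirsch, *Differential topology*, New York: Springer, 1976.
16. S. Hu, K. Ye, Generic linear convergence for algorithms of non-linear least squares over smooth varieties, arXiv:2503.06877, 2025.
17. S. Łojasiewicz, *Ensembles semi-analytiques*, Bures-sur-Yvette: IHÉS, 1965.
18. J. J. Moré, B. S. Garbow, K. E. Hillstrom, Testing unconstrained optimization software, *ACM Trans. Math. Softw.*, **7** (1981), 17–41.
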